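# Faster Algorithms for Minimal CURB Sets in Two-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give faster algorithms for finding all minimal closed under rational behavior (CURB) sets of a two-player, normal-form game with $n$ strategies. The algorithm of Benisch, Davis, and Sandholm solves $O(n^3)$ linear feasibility programs. First, we show that fewer than $n^2$ suffice, and that the sets can be listed from smallest to largest using programs no larger than the next set listed. We then prove that an algorithm that sees the game only through yes-or-no best-response tests needs $\Omega(n^2)$ tests, even to find one minimal CURB set. Finally, we go below the cost of solving that many programs separately by reusing work across them. For integer payoffs of magnitude at most $U$, and with $L=n\log_2(2nU)$, a randomized algorithm finds all minimal CURB sets with high probability in $\tilde O(n^{3.407}L)$ arithmetic operations. With the recent bound $\omega\le 9/4$ on matrix multiplication, this becomes $\tilde O(n^{3.388}L)$, against $n^{5.25+o(1)}L$ for the earlier algorithm. A deterministic version takes $\tilde O(n^4L)$ operations without fast matrix multiplication.

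## 1. Introduction

A solution concept can guide the analysis of a large game only if its solutions can be computed. Set-valued concepts are attractive in this respect, since several of them are tractable in games where no efficient algorithm for Nash equilibrium is known. We study the *closed under rational behavior* (CURB) sets of Basu and Weibull (1991), which contain every best response to every mixture over themselves. Minimal CURB sets always exist, each contains the supports of a Nash equilibrium, and they describe where certain adaptive players settle (Hurkens, 1995).

Benisch, Davis, and Sandholm (2010) showed that minimal CURB sets of two-player games can be found in polynomial time. In a game with $n$ strategies, their algorithms solve $O(n^3)$ linear feasibility programs (LFPs) of size $n$ to find one or all of these sets. They solve $O(n^*n^2)$ such programs to find a smallest one, where $n^*$ is its size. Klimm and Weibull (2009) gave an algorithm with considerably better measured running times, and Brandt and Brill (2016) gave polynomial-time algorithms for a broad family of related concepts. We are not aware of a better worst-case bound for finding all minimal CURB sets. With three players, even recognizing a CURB set is computationally hard (Hansen, Miltersen, & Sørensen, 2010), so we keep to two.

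Our results are the following.

- One algorithm answers all three queries with fewer than $n^2$ LFPs. It finds a smallest CURB set using only LFPs of size at most $n^*$ (Theorem 1).
- If the game is accessed only through yes-or-no best-response tests, then $\Theta(n^2)$ tests are necessary and sufficient (Theorem 2).
- If the payoffs are given as integers, all minimal CURB sets can be found for not much more than the known cost of checking a single set (Theorem 3).

The table compares worst-case operation counts for integer payoffs of magnitude at most $U$, with $L=n\log_2(2nU)$. An LFP costs $O(n^3L)$ with classical linear algebra (Vaidya, 1990). It costs $n^{\omega+o(1)}L$ with fast matrix multiplication (Cohen, Lee, & Song, 2021; for every value of $\omega$, arXiv:2612.24403). Recent preprints show that $\omega\le9/4$ (OpenAI, 2026; Pass, 2026).

| | LFPs | Classical | With $\omega\le 9/4$ |
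|---|---|---|---|
| Benisch et al. | $O(n^3)$ | $O(n^6L)$ | $n^{5.25+o(1)}L$ |
| Theorem 1 | fewer than $n^2$ | $O(n^5L)$ | $n^{4.25+o(1)}L$ |
| **Theorem 3** | none | $\tilde O(n^4L)$ | $\tilde O(n^{3.388}L)$, randomized |
| Checking one given set | $O(n)$ | $O(n^4L)$ | $n^{3.25+o(1)}L$ |

Section 2 fixes notation, and Section 3 gives a subroutine that finds a best response missing from a set. Section 4 presents the algorithm built on it and the lower bound. Section 5 develops a faster subroutine, and Section 6 draws a consequence for Nash equilibria.

## 2. Preliminaries

A game has disjoint sets of rows, $S_r$, and columns, $S_c$, with utilities $u_r$ and $u_c$. We write $S=S_r\cup S_c$ and $n=|S|$. For $X\subseteq S$, let $X_r$ and $X_c$ be its rows and columns. For any vector $p$ indexed by columns, let $u_r(s,p)=\sum_t p_tu_r(s,t)$. We describe constructions for rows; those for columns are symmetric.

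Let $\beta(X)$ consist of the rows that are best responses to some mixture over $X_c$ and the columns that are best responses to some mixture over $X_r$. There are no mixtures over the empty set. The map $\beta$ is monotone. A nonempty set $X$ is *CURB* if $\beta(X)\subseteq X$, which forces it to contain strategies of both players. It is *minimal* if no proper subset is CURB. An *exit* of $X$ is an element of $\beta(X)\setminus X$. A *test* asks whether $s\in\beta(X)$ for a given $s$ and $X$. Each LFP of Benisch et al. answers one test.

We count exact arithmetic operations and comparisons, and make no claims about bit complexity. We write $\mathrm{LFP}(k)\ge k^2$ for the cost of solving an LFP with at most $k$ variables and $k+1$ constraints. The notation $\tilde O$ hides factors polylogarithmic in $nL$.

Section 5 uses two known results. Below, $\omega(a,b,c)$ is the exponent of multiplying an $M^a\times M^b$ matrix by an $M^b\times M^c$ matrix, and exponents are understood up to an arbitrarily small slack.

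**Fact 1** (van den Brand, Nanongkai, & Saranurak, 2019, Theorem 4.2). *Let $0\le a\le b\le1$. An $M\times M$ matrix can be preprocessed in $O(M^\omega)$ operations so that, while it remains nonsingular, changing an entry or reading an entry of its inverse costs*
$$O\big(M^{a+b}+M^{\omega(1,a,b)-a}+M^{\omega(1,1,b)-b}\big).$$

We call $\mu\ge1$ *admissible* if this task can be done with preprocessing cost $O(M^{1+\mu})$ and cost $O(M^\mu)$ per change or read. Those authors show that $1.407$ is admissible. Given $\omega\le 9/4$, splitting into square blocks yields $\omega(1,a,b)\le1+b+a/4$ and $\omega(1,1,b)\le2+b/4$. With $a=4/7$ and $b=40/49$, all three exponents are at most $68/49$, so $1.388$ is admissible.

**Fact 2** (Achlioptas, 2003). *Fix a vector $z$, and let $g_1,\dots,g_\ell$ be independent vectors of uniform random signs. With probability at least $1-2e^{-\ell/24}$, the average of the numbers $(g_k^\top z)^2$ lies between $\frac12\|z\|_2^2$ and $\frac32\|z\|_2^2$.*

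## 3. Finding a Missing Best Response

Our algorithm needs just one exit from each set it examines. To find one, it is enough to compare outside strategies with those inside the set. The same device appears in Clarkson's (1994) algorithm for extreme points. The input $C$ below is either a singleton or contains strategies of both players.

```
function find_exit(C)
    if |C| = 1 then return a best response to the strategy in C
    for each row s ∉ C (and symmetrically each column) do
        if some mixture p over C_c has u_r(s,p) ≥ u_r(s′,p) for all s′ ∈ C_r
            then return a row outside C with the largest utility against p
    return "none"
```

**Proposition 1.** *The `find_exit` algorithm returns an exit of $C$ if there is one, and "none" otherwise. On a singleton it takes $O(n)$ operations. On other sets it solves fewer than $n$ LFPs and takes $O(n)\times\mathrm{LFP}(|C|)$ operations.*

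*Proof.* The singleton case is immediate. If $s$ is an exit, its LFP is feasible. Conversely, suppose the LFP for $s$ has a solution $p$. Against $p$, the returned row is at least as good as every outside row, including $s$, and hence at least as good as every inside row. It is therefore an exit. Finding it takes $O(n|C|)$ operations. □

Section 5 will identify exits from approximate information, using a standard determinant bound.

**Lemma 1.** *Suppose the payoffs are integers of magnitude at most $U\ge1$, and let $\gamma=2^{-L}=(2nU)^{-n}$. If a mixture $p$ over $C_c$ satisfies $u_r(s',p)-u_r(s,p)<\gamma$ for all $s'\in S_r$, then $s\in\beta(C)$.*

*Proof.* Minimize $z$ over mixtures $p$ on $C_c$, subject to $z\ge u_r(s',p)-u_r(s,p)$ for all $s'\in S_r$. The optimum lies in $[0,\gamma)$ and is attained at a vertex. There are at most $n$ variables, and the coefficients are integers of magnitude at most $2U$. By Cramer's rule, the optimum is a fraction with denominator at most $n!(2U)^n\le1/\gamma$. It is therefore zero. □

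## 4. Finding Minimal CURB Sets

### 4.1 Finding All Minimal CURB Sets, Smallest First

The algorithms of Benisch et al. grow a separate set from each seed strategy, so one strategy may be added to many sets. We instead maintain a partition of $S$ into *blocks*. When an exit of a block has been recorded, an *arrow* leads from that block to the block currently containing the exit. Cycles of arrows are merged.

Allamigeon (2014) uses such merging to find the terminal components of an explicitly listed directed hypergraph. Here the hypergraph is implicit, and we generate one arrow per block. Giving priority to small sets follows the `small_MC` algorithm of Benisch et al.

```
function merge_MC(G)
    make each strategy a singleton block, and mark all blocks open
    while some block is open do
        C ← a smallest open block; mark C as not open
        e ← find_exit(C)
        if e = "none" then output C
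        else
            record e as the exit of C
            if the arrows form a cycle then
                replace the blocks on the cycle by their union,
                which is open and has no recorded exit
```

**Theorem 1.** *In any two-player game, `merge_MC` outputs exactly the minimal CURB sets, in nondecreasing order of size. It solves fewer than $n^2$ LFPs. Each minimal CURB set of size $k$ is output within the first $O(n^2)\times\mathrm{LFP}(k)$ operations.*

*Proof.* Three properties hold at the start of every iteration:

a) a CURB set that meets a block contains it;

b) the arrows form no cycle;

c) every nonsingleton block contains strategies of both players.

They hold initially. If a CURB set contains a block, then by monotonicity it contains the block's exit, and by (a) it contains the block at the end of the arrow. A CURB set that meets a cycle therefore contains the whole cycle, so merging preserves (a). Each block has at most one outgoing arrow, so a new arrow creates at most one cycle. The merged block has no outgoing arrow, which preserves (b). A cycle either includes a nonsingleton block or alternates between rows and columns, which preserves (c).

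An output block has no exit, so it is CURB, and it is minimal by (a). Now let $X$ be a minimal CURB set that has not yet been output. It is a union of blocks, and no arrow leaves it. By (b), it contains a block with no outgoing arrow. That block has not been output, since it would then equal $X$, so it is open. The loop thus continues until $X$ is output, and every block examined up to that point has size at most $|X|$.

Each merge reduces the number of blocks, so at most $n-1$ nonsingleton blocks are ever formed. Each block is examined once, with $O(n)$ bookkeeping. Proposition 1 gives the stated bounds. □

The correctness argument does not depend on how exits are found. In particular, we may find them by testing each outside strategy. This version uses fewer than $2n^2$ tests and no other access to the game.

### 4.2 A Matching Lower Bound for Tests

A test may involve any subset of the game, so it could in principle reveal information about many strategies at once. We construct games in which each test reveals at most one of quadratically many hidden entries.

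Fix $m\ge6$ and $\chi\in\{0,1\}^{m\times m}$. The game $\Gamma_\chi$ has rows $r_i^+,r_i^-$ and a *pair* of columns $c_i^+,c_i^-$ for each $i\in\{1,\dots,m\}$. It also has rows $s_1,\dots,s_m$, so $n=5m$. Let $K=2m^3$, $0<\delta<1$, and $Z>K$. For signs $\sigma,\tau$, assign the utilities

- $u(r_i^\sigma,c_i^\tau)=(\sigma\tau K+\delta,\ 1)$,
- $u(r_i^\sigma,c_{i'}^\tau)=(-Z,\ 0)$ for $i'\ne i$, and
- $u(s_j,c_i^\tau)=(\tau(j+ij^2)+\delta\chi_{ji},\ 0)$.

Consider a mixture on pair $i$ whose two probabilities differ by $\theta\ge0$. The better of $r_i^+$ and $r_i^-$ earns $K\theta+\delta$. Row $s_j$ earns at most $K\theta+\delta\chi_{ji}$, with equality when $\theta=0$. Hence
$$s_j\in\beta(\{c_i^+,c_i^-\})\iff\chi_{ji}=1.\tag{1}$$

**Lemma 2.** *There are $\delta$ and $Z$, depending only on $m$, such that the answer to each test in $\Gamma_\chi$ is either independent of $\chi$ or equal to one fixed entry of $\chi$.*

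*Proof.* There are finitely many tests, so it suffices to prove the claim for each test when $\delta$ is small enough and $Z$ is large enough. The column player's utilities do not depend on $\chi$. Consider, then, a test of a row against a nonempty set $T$ of columns.

Row $r_i^\sigma$ is the unique best response to $c_i^\sigma$, and it is worse than $s_1$ against every other column. Its test succeeds exactly when $c_i^\sigma\in T$.

For row $s_j$, the answer is no if $|T|=1$, and it is given by (1) if $T$ is a pair. Suppose $T$ meets at least two pairs. Put $P_j=(j,j^2)$ and $g(c_i^\tau)=\tau(1,i)$. Apart from the $\delta$ term, $s_j$ earns $g(t)\cdot P_j$ against column $t$.

First suppose that, ignoring the $\delta$ terms, some mixture over $T$ makes $s_j$ strictly better than every other $s_{j'}$. After a small perturbation, this mixture has support $T$. Every $r_i^\sigma$ then receives $-Z$ with positive probability. For small $\delta$ and large $Z$, the answer is yes for all $\chi$.

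Otherwise, the minimax theorem gives a convex combination $Q$ of the points $P_{j'}$, $j'\ne j$, such that
$$g(t)\cdot(Q-P_j)\ge0\quad\text{for all }t\in T.$$
Call $t\in T$ *tight* if equality holds. The points lie on a parabola, so $Q\ne P_j$. The vectors $(1,i)$ are pairwise nonparallel, so all tight columns belong to one pair $i$.

Suppose exactly one column $t$ is tight. The numbers
$$g(t)\cdot(P_{j'}-P_j)=\pm(j'-j)\big(1+i(j+j')\big),\qquad j'\neq j,$$
are nonzero and have a convex combination equal to zero, so one is positive. Moving $Q$ slightly toward that point leaves no tight column. We may thus assume that the tight columns are either none or all of pair $i$.

For small $\delta$, the mixture of rows that defines $Q$ is strictly better than $s_j$ on every nontight column of $T$, whatever $\chi$ is. If no column is tight, the answer is no. If pair $i$ is tight and $\chi_{ji}=1$, the answer is yes by (1). If pair $i$ is tight and $\chi_{ji}=0$, the mixture of rows is at least as good as $s_j$ on that pair. Then $s_j$ could only be a best response to a mixture on the pair, which (1) excludes. □

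**Theorem 2.** *Let $n=5m$ with $m\ge6$. Suppose a randomized algorithm accesses a two-player game of size $n$ only through tests, and returns a minimal CURB set with probability at least $2/3$. Then it makes at least $n^2/625$ tests in the worst case. This holds even for games with a unique minimal CURB set, of size four.*

*Proof.* Choose $i^*,J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,m\}$. Let $\chi^0$ have ones exactly at the entries $(J_i,i)$. Obtain $\chi$ from it by setting entry $(J_{i^*},i^*)$ to zero.

Write $X_i=\{r_i^+,r_i^-,c_i^+,c_i^-\}$. By (1), $X_{i^*}$ is CURB in $\Gamma_\chi$. Any CURB set contains a column and, by following pure best responses, some $X_i$. If $i\ne i^*$, it also contains $s_{J_i}$, hence every column, and hence $X_{i^*}$. So $X_{i^*}$ is the unique minimal CURB set.

Suppose the algorithm makes at most $R$ tests. Fix its random bits so that it succeeds with probability at least $2/3$ on this distribution. By Lemma 2, each test amounts to reading at most one matrix entry. Run the algorithm on $\Gamma_{\chi^0}$ for at most $R$ tests, and say that $i$ is *hit* if entry $(J_i,i)$ is read.

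Conditioned on the other $J$'s, the order in which entries $(\cdot,i)$ are read before a hit is fixed. So $i$ is hit within the first $m/10$ such reads with probability at most $1/10$. At most $10R/m$ indices receive more reads than that. This run is independent of $i^*$, so it hits $i^*$ with probability at most $1/10+10R/m^2$, and it outputs $X_{i^*}$ with probability at most $1/m$.

If $i^*$ is not hit, the run on $\Gamma_\chi$ is identical. Therefore $2/3\le1/10+10R/m^2+1/6$, which gives $R\ge m^2/25=n^2/625$. □

## 5. Reusing Work Across Linear Programs

Theorem 2 shows that further progress requires more than the answers to tests. We will store an interior point for each block and each outside strategy, and measure its quality by a logarithmic barrier. When blocks merge, we add their points, which does not increase the total barrier value. A single potential then pays for progress throughout `merge_MC`. Charging a sequence of growing problems to one barrier potential is familiar from incremental maximum flow (van den Brand, Liu, & Sidford, 2023).

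### 5.1 Decreasing the Barrier

Let $B$ be a matrix with $N\ge2$ rows and full column rank, and let $W\subseteq\mathbb R^N$ be its column space. Given $f\in\mathbb R^N$, define
$$F(y)=f^\top y-\sum_i\ln y_i$$
for positive $y\in W$. A *ray* is a nonzero $z\in W$ with $z\ge0$ and $f^\top z\le0$. Our subroutine either decreases $F$ by $N$ or establishes that there is no ray.

We replace each logarithm by a quadratic built around an *anchor* $d_i>0$, and change anchors rarely. This combines Karmarkar's (1984) partial updating with incremental majorization (Mairal, 2015). Define
$$q(y_i,d_i)=-\ln d_i-\zeta_i+\zeta_i^2,\qquad\text{where }\zeta_i=y_i/d_i-1.$$
We call $|\zeta_i|$ the *drift* of coordinate $i$. For $|\zeta|\le1/4$ we have $\zeta-\zeta^2\le\ln(1+\zeta)\le\zeta$. So whenever the drift is at most $1/4$,
$$-\ln y_i\le q(y_i,d_i)\le-\ln y_i+\zeta_i^2.\tag{2}$$

Let $\Psi(y,d)=f^\top y+\sum_iq(y_i,d_i)$ and $\|z\|_d^2=\sum_i(z_i/d_i)^2$. Let $y^*$ be the minimizer of $\Psi(\cdot,d)$ over $W$, for the current anchors. Then
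$$\Psi(y,d)=\Psi(y^*,d)+\|y-y^*\|_d^2\qquad\text{for }y\in W.\tag{3}$$

Let $h=O(\log N)$ be the least positive integer with $2^h\ge160hN$. Put $\eta=1/(8h)$ and $\varepsilon=2^{-h}\le\eta$. To *re-anchor* coordinate $i$ is to set $d_i$ to $y_i$ rounded to $h+2$ significant bits, which makes its drift at most $\varepsilon$. In the algorithm, $y$, $d$, and `total` are global.

```
function descend(B, f, y)
    re-anchor every coordinate; total ← 0
    run(h)

function run(j)
    if j = 0 then
        ρ ← ‖y* − y‖_d²
        if ρ < 1/16 then stop descend and report "no ray"
        α ← the power of two in (η/(8ρ), η/(4ρ)]
        y ← y + α(y* − y);  w ← 1;  I ← ∅
    else
        x ← y
        I₁ ← run(j−1);  I₂ ← run(j−1);  I′ ← I₁ ∪ I₂
        Δ ← y − x;  w ← Σ_{i ∉ I′} (Δ_i/d_i)²
        I ← I′ ∪ {i : |Δ_i| ≥ η d_i}
        y ← y − ηΔ
        re-anchor every i ∈ I
    total ← total + w
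    if total ≥ 160hN then stop descend and return y
    return I
```

A call to `run` is *finished* once it has added its *weight* $w$ to `total`. Checking for movement over windows of doubling length is standard (see Lee & Vempala, 2021). The additional step here is the small retreat $y\leftarrow y-\eta\Delta$. By strict convexity, it turns a large displacement into a large decrease of $\Psi$, which will pay for locating the coordinates that moved.

**Lemma 3.** *Every call `run(j)` starts with all drifts at most $1/4-(j+1)\eta$. If it finishes, then $y$ is a positive vector in $W$, each $i\in I$ has drift at most $\varepsilon$, and each $i\notin I$ has kept its anchor and has net displacement at most $\eta d_i$.*

*Proof.* The first call starts as claimed, because $\varepsilon\le\eta$ and $(h+2)\eta\le1/4$. We show by induction on $j$ that if a call starts as claimed, then so do all calls below it, and the second assertion holds.

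For $j=0$, the step has $d$-norm $\alpha\sqrt\rho\le\eta/(4\sqrt\rho)\le\eta$.

For $j>0$, the first subcall starts as claimed. It leaves all drifts at most $1/4-j\eta$, so the second subcall also starts as claimed. The retreat takes a convex combination of positive vectors in $W$. A coordinate outside $I$ is not re-anchored during the call, and its net displacement is $(1-\eta)|\Delta_i|<\eta d_i$. □

**Proposition 2.** *Given a positive $y\in W$, `descend` either correctly reports that there is no ray, or returns a positive $y'\in W$ with $F(y')\le F(y)-N$. The sum of $1+|I|$ over its finished calls is $N\log^{O(1)}N$.*

*Proof.* The complete recursion has $2^h\ge160hN$ leaves, each of weight one, so one of the two stopping rules is reached.

Suppose $\rho<1/16$. Then $y_i^*/d_i-1<1/4+1/4$ for every $i$, so the derivative of $q(\cdot,d_i)$ at $y_i^*$ is negative. Call this derivative $-\lambda_i$. Optimality of $y^*$ gives $f^\top z=\sum_i\lambda_iz_i$ for all $z\in W$. Since every $\lambda_i$ is positive, there is no ray.

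For the other stopping rule, let the *gain* of a finished call be the decrease of $\Psi$ during it. At level zero, $\alpha\le4\eta\le1$, so by (3) the gain is $(2\alpha-\alpha^2)\rho\ge\eta/8$.

At a higher level, let $(x,d^0)$ be the point and anchors at the start. Let $(y,d)$ be those after the two subcalls, and put $\bar y=\eta x+(1-\eta)y$. For $i\notin I'$, the anchor is unchanged and $q$ is quadratic, so
$$q(\bar y_i,d_i)=\eta\,q(x_i,d_i^0)+(1-\eta)\,q(y_i,d_i)-\eta(1-\eta)(\Delta_i/d_i)^2.$$
The drift of $\bar y_i$ is at most $1/4$, so by (2) re-anchoring raises this term by at most $\varepsilon^2$. For $i\in I'$, by (2) and the convexity of $-\ln$, the term after re-anchoring is at most
$$-\ln\bar y_i+\varepsilon^2\le\eta\,q(x_i,d_i^0)+(1-\eta)\,q(y_i,d_i)+\varepsilon^2.$$
Summing over coordinates, the gain $G$ of the call and the gains $G_1,G_2$ of its subcalls satisfy
$$G\ge(1-\eta)(G_1+G_2)+\eta(1-\eta)w-N\varepsilon^2.$$
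By induction, a finished call at level $j$ has gain at least
$$(1-\eta)^j\,\frac\eta8\,\bar w-\nu N\varepsilon^2,$$
where $\bar w$ is the total weight in its recursion subtree and $\nu$ is the number of nonleaf calls there.

Unfinished calls have made no changes of their own. The overall decrease of $\Psi$ is therefore the sum of the gains of the maximal finished calls. Since $(1-\eta)^h\ge7/8$, it is at least
$$\tfrac78\cdot\tfrac\eta8\cdot160hN-(2^h-1)N\varepsilon^2\ \ge\ 2N-(2^h-1)N\varepsilon^2.$$
By (2), $\Psi\le F+N\varepsilon^2$ at the start and $F\le\Psi$ at the end. Thus $F$ decreases by at least $2N-N2^{-h}\ge N$.

Finally, $|I\setminus I'|\le w/\eta^2$ in each nonleaf call, so $|I|\le\bar w/\eta^2$. The finished calls other than the last have total weight below $160hN$, and each belongs to at most $h+1$ subtrees. Their sets $I$ thus have total size $O(h^4N)$. The last call has $|I|\le N$, and there are fewer than $2^{h+1}=O(hN)$ calls. □

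### 5.2 Implementing the Descent

Let $D=\mathrm{diag}(d)$ and $\Pi=B(B^\top D^{-2}B)^{-1}B^\top$. Setting the gradient of $\Psi$ on $W$ to zero gives
$$y^*=\Pi b^*,\qquad\text{where }b_i^*=(3/d_i-f_i)/2.$$
We will avoid writing out either $y$ or $y^*$. The next lemma applies van den Brand's (2021) method of encoding a matrix formula in a single inverse.

**Lemma 4.** *Let $\mu$ be admissible and $M\ge N$. After $O(M^{1+\mu})$ preprocessing, one can maintain $d$ and a pool of $M$ vectors in $\mathbb R^N$ under the following requests, at amortized cost $O(M^\mu)$ each:*

a) *replace a pool vector by a linear combination of two pool vectors;*

b) *change one anchor to another positive value;*

c) *report $b^\top\Pi b'$ for two pool vectors $b,b'$.*

*Proof.* Work in periods of $M$ requests. At the start of a period, let $V$ be the $N\times2M$ matrix consisting of the pool followed by $M$ zero columns. We maintain a unit upper triangular matrix $E$, initially the identity, so that each pool vector is a designated column of $VE^{-1}$. To make the next unused column $k$ equal to $\lambda$ times column $i$ plus $\lambda'$ times column $j$, subtract $\lambda$ from $E_{ik}$ and $\lambda'$ from $E_{jk}$. Earlier columns are unaffected.

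Consider this square system, of order $O(M)$, in the unknowns $z_1,\dots,z_5$:
$$Ez_1=z_0,\qquad z_2=Bz_3,\qquad z_4=Vz_1-D^{-2}z_2,\qquad B^\top z_4=0,\qquad E^\top z_5=V^\top z_2.$$
It has a unique solution, in which $z_2=\Pi VE^{-1}z_0$ and $z_5=(VE^{-1})^\top\Pi(VE^{-1})z_0$. Its matrix is therefore nonsingular, and the answers to (c) are entries of the inverse. Requests (a) and (b) change at most four entries. The matrix remains nonsingular between these changes, because both copies of $E$ remain unit triangular.

At the end of a period, compute the pool explicitly in $O(MN)$ operations and preprocess again. □

To find the coordinates that moved, we use random sketches, as van den Brand, Lee, Sidford, and Song (2020) do in their interior point method.

**Proposition 3.** *For admissible $\mu$ and $0<\pi<1/2$, there is a randomized implementation that, with probability at least $1-\pi$, executes `descend` exactly in $N^{1+\mu}\log^{O(1)}(N/\pi)$ operations. There is also a deterministic implementation taking $N^3\log^{O(1)}N$ operations without fast matrix multiplication. Here each rounding counts as one operation.*

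*Proof.* For the deterministic bound, store all vectors and $\Pi$ explicitly. Initialization costs $O(N^3)$. Each call costs $O(N^2)$, as does each re-anchoring, by the Sherman–Morrison formula. Proposition 2 bounds their number.

For the randomized bound, say that $b$ *represents* $z\in W$ if $z=\Pi b$, or equivalently $B^\top(b-D^{-2}z)=0$. The pool holds the unit vectors $\mathbf e_i$, the vector $b^*$, and representatives of $y$, of the at most $h$ saved points $x$, and of a constant number of temporary vectors. Initially, $D^{-2}y$ represents $y$.

Linear combinations of represented vectors are requests of type (a). The quantities $z_i=\mathbf e_i^\top\Pi b$ and $\|z\|_d^2=b^\top\Pi b$ are requests of type (c). When $d_i$ is to change to $d_i'$, we first read $z_i$ for each stored vector $z$. We then add $(d_i'^{-2}-d_i^{-2})z_i\mathbf e_i$ to its representative, which keeps $b-D^{-2}z$ unchanged. We also update one entry of $b^*$.

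Thus $\rho$, the updates of $y$, and
$$w=\|\Delta\|_d^2-\sum_{i\in I'}(\Delta_i/d_i)^2$$
are computed exactly with $O(1+|I'|)$ requests per call.

It remains to find $\{i:|\Delta_i|\ge\eta d_i\}$. Build a balanced binary tree on the coordinates. For each node $A$, draw $\ell=\Theta(\log(N/\pi))$ independent vectors $g$, with random signs on $A$ and zeros elsewhere. Keep the vectors $D^{-1}g$ in the pool, which then has size $O(N\ell)$. A re-anchoring changes one entry in $O(\ell\log N)$ of them.

With $\ell$ requests, Fact 2 estimates the *mass* $\sum_{i\in A}(\Delta_i/d_i)^2$ of a node. Search from the root, continuing at a node only if its estimate is at least $\eta^2/2$. At a leaf, read $\Delta_i$ and compare exactly. If the estimates are accurate, the search finds exactly the required set, and it continues only at nodes of mass at least $\eta^2/3$. At each depth there are at most
$$\min\{N,\ |I'|+3w/\eta^2\}$$
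such nodes. We use the first bound for the last finished call. For the others we use the second, together with Proposition 2 and their total weight of less than $160hN$. The total number of requests, including $N$ to read the output, is $N\log^{O(1)}(N/\pi)$. Lemma 4 gives the cost.

The exact execution of `descend` is deterministic, so its $O(hN)$ vectors $D^{-1}\Delta$ do not depend on the signs. By Fact 2 and a union bound, the estimates for these vectors are accurate at every node with probability at least $1-\pi$. On that event, induction over the calls shows that the implementation follows the exact execution. □

### 5.3 Finding Exits from Stored Points

We return to a game with integer payoffs of magnitude at most $U\ge1$, with $\gamma$ as in Lemma 1. For a vector $p$ indexed by columns and a number $v$, define $y=y(p,v)\in\mathbb R^S$ by
$$y_t=p_t\quad(t\in S_c),\qquad y_{s'}=v-u_r(s',p)\quad(s'\in S_r).$$
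Let $C$ be a block and $s\notin C$ a row. A *state* for $(C,s)$ is a pair $(p,v)$ such that $p$ is zero outside $C_c$ and
$$y\ge0,\qquad y_i>0\ \text{ for all }i\in C,\qquad y_s\ge\gamma\|p\|_1.$$
With $\Lambda=\ln(3nU/\gamma)=O(L)$, its *potential* is
$$\Phi=y_s+\sum_{i\in C}(\Lambda-\ln y_i).$$

**Lemma 5.** *States have the following properties.*

a) *Every state has nonnegative potential.*

b) *For a singleton $C$, there is an explicit state of potential $O(L)$.*

c) *If $C$ and $C'$ are disjoint, the sum of states for $(C,s)$ and $(C',s)$ is a state for $(C\cup C',s)$. Its potential is at most the sum of their potentials.*

*Proof.* (a) Every $i\in C$ satisfies $0<y_i\le y_s+2U\|p\|_1\le3Uy_s/\gamma$. Hence $\Lambda-\ln y_i\ge\ln(n/y_s)\ge1-y_s/n$. Summing over $C$ gives $\Phi\ge0$.

(b) If $C$ is a single row, take $(p,v)=(0,1)$, which has $\Phi=1+\Lambda$. If $C$ is a single column $t$, take $(\mathbf e_t/U,2)$. All row coordinates then lie in $[1,3]$, so this is a state with $\Phi\le3+\Lambda+\ln U$.

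(c) The map $y(p,v)$ is linear, and $\|p\|_1$ is additive on nonnegative vectors, so the sum is a state. The terms $y_s$ add. Each coordinate in $C\cup C'$ is at least as large as it was in the state of its own block, so its logarithmic term does not increase. □

We run `merge_MC` while storing a state for every block and every strategy outside it. Singletons receive the states in (b). At a merge, we add the states for each strategy outside the union and discard the rest.

For a nonsingleton block $C$ and a row $s\notin C$, let $B$ be the matrix of the map $(p,v)\mapsto y_C$, where $p$ ranges over $\mathbb R^{C_c}$. It has full column rank, since $C$ contains a row $s_0$ and $v=y_{s_0}+u_r(s_0,p)$. The same identity expresses $y_s$ as a linear function $f^\top y_C$. With these choices, $F(y_C)=\Phi-|C|\Lambda$. On nonsingleton blocks, we replace `find_exit` by the following.

```
function fast_exit(C)
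    for each row s ∉ C (and symmetrically each column) do
        loop
            call descend(B, f, y_C) on the stored state for (C,s)
            if it reports "no ray" then go on to the next s
            recover (p,v) from the returned point, and compute y = y(p,v)
            e ← a row outside C with the smallest y_e
            if y_e < γ‖p‖₁ then return e      (the stored state is unchanged)
            store (p,v) as the state for (C,s)
    return "none"
```

**Theorem 3.** *Consider two-player games with $n$ strategies and integer payoffs of magnitude at most $U\ge1$, and let $L=n\log_2(2nU)$. For every admissible $\mu$, a randomized algorithm lists exactly the minimal CURB sets, smallest first, within*
$$\tilde O(n^{2+\mu}L)$$
*arithmetic operations and comparisons, with probability at least $1-1/n$. One may take $\mu=1.407$, or $\mu=1.388$ using $\omega\le9/4$. A deterministic algorithm does the same in $\tilde O(n^4L)$ operations without fast matrix multiplication.*

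*Proof.* We first assume that `descend` is executed exactly, and check the three outcomes of a pass through the loop.

Suppose it reports that there is no ray. If $s$ were a best response to a mixture $p$ over $C_c$, then $v=u_r(s,p)$ would give a nonzero $y_C\ge0$ with $f^\top y_C=y_s=0$. This would be a ray. Hence $s$ is not an exit.

Suppose $e$ is returned. The vector $y_C$ is positive, so $p/\|p\|_1$ is a mixture over $C_c$. For every row $s'$,
$$u_r(s',p)-u_r(e,p)=y_e-y_{s'}<\gamma\|p\|_1.$$
For $s'\in C$ this holds because $y_{s'}>0$, and for $s'\notin C$ because $y_e\le y_{s'}$. By Lemma 1, $e$ is an exit.

Otherwise, every outside row, including $s$, has coordinate at least $\gamma\|p\|_1$. The new pair is therefore a state. By Proposition 2, its potential is lower than that of the old state by at least $|C|$.

We now count the calls to `descend`. By Lemma 5, the total potential of the stored states starts at $O(n^2L)$, is never negative, and does not increase at a merge. The sum of $|C|$ over the calls that store a new state is thus $O(n^2L)$. In particular, `fast_exit` terminates and is correct, so the correctness argument of Theorem 1 applies. There is at most one other call for each nonsingleton block and outside strategy, and hence fewer than $n^2$ such calls. Since $L\ge n$,
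$$\sum_{\text{calls to }\mathtt{descend}}|C|=O(n^2L+n^3)=O(n^2L).\tag{4}$$

By Proposition 3, a call costs $\tilde O(|C|\,n^\mu)$ in the randomized version and $\tilde O(|C|\,n^2)$ in the deterministic one. Forming $B$ and $f$ and computing $y(p,v)$ cost $O(n|C|)$. Creating and adding states costs $O(n^3)$ overall. Together with (4), this gives the stated bounds. Taking $\pi$ to be a small constant times $1/(n^3L)$ makes all calls exact with probability at least $1-1/n$.

It remains to account for rounding. A level-zero step changes each coordinate by a factor of at most two, and a retreat stays between earlier values. A merge does not decrease the coordinates inside a block, and it increases the largest coordinate by a factor polynomial in $nU$. There are polynomially many such events, and $1/16\le\rho\le\|Db^*-D^{-1}y\|_2^2$ whenever $\alpha$ is computed. So every number that is rounded has a binary exponent of magnitude polynomial in $nL$. Repeated squaring and binary search then perform each rounding with $\tilde O(1)$ arithmetic operations and comparisons. □

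## 6. CURB Sets and Nash Equilibria

Benisch et al. observed that the super-polynomial part of finding a Nash equilibrium can be confined to a smallest CURB set. Their preprocessing costs $O(n^*n^2)\times\mathrm{LFP}(n)$. Theorem 1 confines the linear programs to that size as well.

**Corollary 1.** *If the smallest CURB set of a two-player game has size $n^*$, a Nash equilibrium can be found in $O(n^2+2^{n^*})\times\mathrm{LFP}(n^*)$ operations, without knowing $n^*$ in advance.*

*Proof.* Stop `merge_MC` at its first output $X$, which has size $n^*$. Find an equilibrium of the subgame on $X$ by trying each of the at most $2^{n^*}$ pairs of supports, with two LFPs per pair. All best responses to mixtures over $X$ lie in $X$, so this is an equilibrium of the full game. □

For square games with bounded $n^*$, this cost is linear in the number of payoffs.

## 7. Conclusions

We showed that all minimal CURB sets of a two-player game can be found with fewer than $n^2$ linear feasibility programs, and that the quadratic order is optimal for algorithms restricted to best-response tests. For integer payoffs, adding interior points when blocks merge gives a further polynomial saving. With classical linear algebra, the resulting bound is within polylogarithmic factors of the cost of checking one set with one LFP per strategy.

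With fast matrix multiplication, a gap of about $n^{0.14}$ remains between those two bounds, and we do not know whether it can be closed. Theorem 3 also uses the worst-case value of $L$ for given $n$ and $U$, and it counts exact arithmetic operations. We have not run experiments. Of the algorithms presented, `merge_MC` with `find_exit` is the natural candidate for implementation, since it needs only a standard solver.
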